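# Sparsely Firing Networks as Finite-State Machines: A Tight Size–Delay–Energy Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

How many threshold neurons are needed to simulate every $m$-state automaton, if the network has $\tau$ steps per input bit and at most $E$ neurons may fire at once? At the optimal size $\Theta(\sqrt m)$, Šíma (2014) left the required energy $E$ between $m^{\Omega(1/\tau)}$ and $O(\sqrt m/\tau)$. We close this gap for networks that keep $O(\log m)$ bits between symbols. For $8\le\tau\le\log m$ and $100\le E\le m$, the required size is

$$\Theta\left(\sqrt{\frac{m\log m}{\tau+\log E}}\right)$$

once $E\ge50(\log m/\tau)^2$. At optimal size, every delay $o(\log m)$ therefore forces energy $m^{\Omega(1)}$, while delay 8 already permits energy $m^\varepsilon$ for any $\varepsilon>0$. Very sparse networks obey a different law, whatever they keep between symbols: if $E^2\tau\le\log m/\log\log m$, the required size is $m^{1/2+\Theta(1/(E^2\tau))}$. The lower bounds allow arbitrary real weights. Their main tool is a count of the firing patterns of a recurrent network in which time and the logarithm of the energy are added rather than multiplied.

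## 1 Introduction

Recurrent threshold networks recognize exactly the regular languages, and the cost of this equivalence depends on what is counted. One neuron per transition gives a large network in which almost nothing fires [15]. Compressed constructions need only $O(\sqrt m)$ neurons for $m$ states [8, 9], but many of these may fire together. In brains and neuromorphic hardware, firing is a principal cost.

Šíma [17] asked how far firing can be reduced at size $s=\Theta(\sqrt m)$ by spending $\tau$ steps on each symbol. He achieved energy $O(s/\tau+\log s)$. For $\tau^\tau=o(s)$, he gave a lower bound $s^{c/\tau}$ for infinitely many $s$, and he left the gap open. Both bounds suggest that energy falls gradually as the delay grows.

We show that it does not. At size $C\sqrt m$, for a large constant $C$, the least energy is $m^{\Theta(1/C^2)}$ at every delay from 8 up to $o(\log m)$. Our contributions are:

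- A bound of $2^{O(w(T+\log E))}$ on the firing patterns of a network with $w$ weights and energy $E$, over $O(w)$ runs of $T$ steps.
- A size–delay–energy trade-off that is tight up to constant factors. It resolves Šíma's question for networks that keep $O(\log m)$ bits between symbols.
- A second trade-off for very sparse networks, in which energy counts quadratically and delay linearly.
- A lower bound for plain language recognition, with no assumption on how states are represented. It is tight at constant delay once $E\ge(\log m)^{3/2}$.

## 2 Related Work

**Automata in Threshold Networks:** Alon, Dewdney and Ott [1] placed the size needed for $m$ states between $\Omega((m\log m)^{1/3})$ and $O(m^{3/4})$. Indyk [9] and Horne and Hush [8] reached $O(\sqrt m)$ with constant delay. They proved this optimal for polynomial weights and for states stored in $\lceil\log m\rceil$ neurons, respectively. Šíma [17] added the energy constraint, and his is the closest earlier work.

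**Energy Complexity:** The measure is due to Uchizawa, Douglas and Maass [19]. Uchizawa and Takimoto [20] and Uchizawa and Abe [18] proved lower bounds for feedforward circuits through communication matrices. Wang [21] derives a minimum firing rate from the number of states that a spiking network must distinguish. Our bounds measure instead how much information sparse firing can retrieve from the weights.

**Counting Firing Patterns:** The standard method counts one layer or time step at a time [3, 10], and pays a logarithm per weight at every step. We use Chow's theorem [5] to make that logarithm depend on the energy. To pay it only once, we weight each pattern by the number of faces of a polyhedron. We borrow from Clarkson and Shor [6] and from backwards analysis [16] the principle that a face is defined by few constraints, so that removing a typical constraint is cheap.

**Storing Tables in Weights:** Addressing a table by rows and columns, with logarithmically many bits per weight, goes back to Lupanov [11] and Maass [13]. Successive extraction of bits appears in [2, 12], and retrieval by coincidence of sparse inputs in [7]. Our constructions adapt these three devices to an energy budget.

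**Summary:** Earlier bounds left a superpolynomial gap in the energy at slowly growing delays. We improve both sides and let the size vary as well.

## 3 Theoretical Framework

### 3.1 Preliminaries: Automata, Networks and Energy

Logarithms are binary, and $m$ is sufficiently large. An *automaton* $(Q,\{0,1\},\delta,q_0,F)$ is deterministic and has at most $m$ states. It reaches the state $\hat\delta(\omega)$ on the word $\omega$.

A *network* of size $s$ consists of threshold neurons [14]. It has a start configuration in $\{0,1\}^s$ and a real $s\times(s+2)$ matrix $W$. On input bit $u$, one step maps the configuration $h$ to

$$H\big(W(h,u,1)\big),\qquad H(\lambda)=\mathbb 1[\lambda>0]\ \text{ coordinatewise}.$$

The argument of $H$ is a neuron's *potential*. At *delay* $\tau$, a symbol $a$ is presented as the $\tau$ input bits $a,0,\dots,0$. We write $N(\omega)$ for the configuration after the word $\omega$. The network has *energy* $E$ if at most $E$ neurons are active at every step, on every word. Throughout, $E\ge1$ and

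$$w=s(s+2),\qquad \nu=E(E+2).$$

The network is an *acceptor* for an automaton if the first coordinate of $N(\omega)$ always equals $\mathbb 1[\hat\delta(\omega)\in F]$.

A *format* is a set $\mathcal C\subseteq\{0,1\}^s$ with an arbitrary read-out map $\pi$ on $\mathcal C$, both chosen before the automaton. An acceptor is a *simulator* in this format if every $N(\omega)$ lies in $\mathcal C$ and

$$\pi(N(\omega))=\pi(N(\omega'))\iff\hat\delta(\omega)=\hat\delta(\omega').$$

A state may have many configurations, and their assignment may depend on the automaton. The format has *order* $A$ if $|\mathcal C|\le m^A$, so that at most $A\log m$ bits are kept between symbols. Binary state codes have constant order, as do codes with $O(1)$ active neurons. The format does not restrict the intermediate steps.

Let $S(m,\tau,E)$ be the least size at which some format of order 2 admits simulators of delay $\tau$ and energy $E$ for all automata. Our results are the same for any fixed order $A\ge2$.

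### 3.2 Theorem 1: Existence of Sparse Simulators

*Let $8\le\tau\le\log m$ and $100\le E\le m$.*

*(a) If $E\ge50\log m/\tau$, then $S(m,\tau,E)=O\big(\sqrt{m\log m/\tau}\big)$.*

*(b) If $E\ge(\log m)^{3/2}$, then $S(m,\tau,E)=O\big(\sqrt{m\log m/\log E}\big)$.*

*(c) In all cases, $S(m,\tau,E)=O\big(\sqrt{m\log m}\big)\cdot m^{O(1/(E^2\tau))}$.*

*The weights are integers of magnitude $m^{O(1)}$.* (Proved in Appendix A.1.)

Part (a) reads one more bit from a weight every two steps. Part (b) sorts blocks of the transition table and finds an entry by parallel comparisons. Part (c) presents the address as a string of digits and lets only a complete match fire, so one spike can return a number of bits proportional to $E$.

### 3.3 Lemma 1: Registers at Constant Energy

Put $d=\lceil\log m\rceil+1$. A *program* has a register $\rho$ of at most $10d$ bits, a vector $g$ of auxiliary neurons, and $\tau\ge2$ stages that repeat cyclically. Stage $t$ makes the simultaneous updates

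$$g\leftarrow H\big(Ug+\varphi_t(\rho)\big),\qquad \rho\leftarrow\psi_t(\rho,g,u).$$

Here $U$ is an integer matrix, and $\varphi_t,\psi_t$ are integer affine maps. The values of $\psi_t$ must be Boolean on all runs.

*A network can execute such a program at one stage per step using $O(\tau m^{1/4})$ additional neurons, at most 41 of which are active at once. Their configuration encodes the stage and the register. One of them shows a designated register bit before stage 1. If the program has size and coefficients $m^{O(1)}$, the weights are integers of magnitude $m^{O(1)}$.* (Proved in Appendix A.2.)

The lemma handles timing and storage for all three constructions.

### 3.4 Theorem 2: The Number of Sparse Traces

A *run* is a start configuration together with $T$ input bits. Given $M$ runs, the *trace* of $W$ lists every configuration of every run. It is *$E$-sparse* if each of these has at most $E$ ones.

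*For any $M$ runs, the number of $E$-sparse traces, over all real matrices $W$, is at most*

$$2^{\,30w\left(T+\log(2E)+\log(1+M/w)\right)}.$$

(Proved in Appendix A.3.)

With $M=O(w)$ runs, each weight thus reveals $O(\log(2E))$ bits once and $O(1)$ further bits per step. Counting step by step would give $O(T\log(2E))$ bits. The proof uses the next two lemmas.

### 3.5 Lemma 2: Outcomes of a Single Step

*For any $M$ runs of one step each, there are at most $\binom{w+\nu M}{w}$ $E$-sparse traces.* (Proved in Appendix A.4.)

A step is determined by how often each neuron fires just after each of its inputs was active. One run contributes at most $\nu\approx E^2$ such coincidences, which is why energy counts quadratically.

### 3.6 Lemma 3: Removing One Step

For $t\in\{0,\dots,T\}^M$, let $\mathcal T(t)$ be the set of $E$-sparse traces when run $r$ is stopped after $t_r$ steps. Let $\mathbf 1_r$ be the $r$-th unit vector.

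*Suppose that $\mathcal T(T,\dots,T)$ is nonempty. There is a function $\Psi$ with*

$$|\mathcal T(t)|\le\Psi(t)\le\big(6(E+3)\big)^w\,|\mathcal T(t)|$$

*and the following property. For each $t\neq0$ there are numbers $\beta_r\ge0$, indexed by the runs with $t_r>0$, such that*

$$\sum_r\beta_r\le w\qquad\text{and}\qquad\Psi(t)\le e^{6\beta_r}\,\Psi(t-\mathbf 1_r).$$

(Proved in Appendix A.5.)

All runs share one budget $w$, even if they have advanced by different amounts. We may therefore shorten them in whichever order is cheapest.

### 3.7 Theorem 3: Hardness of Sparse Simulation

*There is an absolute constant $c>0$ with the following property. Suppose that every automaton has an acceptor of size $s$, delay $\tau$ and energy $E$.*

*(a) If these are simulators in one format of order $A$, where $1\le A\le m/8$, then*
$$s^2\big(\tau\log(2A)+\log(2E)\big)\ge c\,m\log m.$$

*(b) If they are simulators in one format of any order, then*
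$$s^2\ge\frac m{18}\left(m^{1/(12E^2\tau)}-6\right).$$

*(c) With no further assumption,*
$$s^2\,\tau\log(2E\tau)\ge c\,m\log m.$$

(Proved in Appendix A.6.)

Part (c) matches Theorem 1(b) for every constant $\tau\ge8$. At such delays, language recognition needs size $\Theta(\sqrt{m\log m/\log E})$ for $(\log m)^{3/2}\le E\le m$.

### 3.8 Corollary 3.1: The Size–Delay–Energy Trade-off

*Let $8\le\tau\le\log m$ and $100\le E\le m$. Then*

$$
S(m,\tau,E)=
\begin{cases}
\Theta\left(\sqrt{\dfrac{m\log m}{\tau+\log E}}\right)&\text{if }E\ge50(\log m/\tau)^2,\\[3mm]
m^{1/2+\Theta(1/(E^2\tau))}&\text{if }E^2\tau\le\log m/\log\log m.
\end{cases}
$$

*The second formula also holds if formats of every order are allowed. In all remaining cases, $\Omega(\sqrt m)\le S(m,\tau,E)\le\sqrt m\,(\log m)^{O(1)}$.* (Proved in Appendix A.7.)

Up to constants, doubling the energy is worth one extra step in the first regime. In the second it is worth quadrupling the delay.

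### 3.9 Corollary 3.2: The Boundary at Optimal Size

1. *For every $C$ there is $\varepsilon>0$ such that, for large $m$, $S(m,\tau,E)\le C\sqrt m$ implies $\tau\ge\varepsilon\log m$ or $E\ge m^\varepsilon$.*
2. *For every fixed $\varepsilon\in(0,1)$, size $O(\sqrt m)$ is attained with delay 8 and energy at most $m^\varepsilon$. It is also attained with delay at most $\varepsilon\log m$ and energy $O(1/\varepsilon)$.*
3. *If $C$ is a sufficiently large constant and $8\le\tau=o(\log m)$, the least $E$ with $S(m,\tau,E)\le C\sqrt m$ is $m^{\Theta(1/C^2)}$.*

(Proved in Appendix A.8.)

## 4 Worked Examples

### 4.1 Illustration of Theorem 1: Two Ways to Find an Entry

Let a table have the values $1,0,1,1$ at the addresses $0,1,2,3$. Group the addresses by value, with at most two in a group. This gives the groups $(1)$, $(0,2)$ and $(3)$, with labels $0$, $1$ and $1$.

To find address 2, construction (b) tests each stored address for being at least 2 and for being at least 3. Three neurons fire, and the two tests disagree only at the second place of the second group. Construction (c) compares the digits $10$ with the stored strings $01,00,10,11$, and only one neuron fires. Both then read the label 1 of that group.

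### 4.2 Illustration of Corollary 3.2: Energy at Size $C\sqrt m$

| Delay | Lower bound in [17] | Upper bound in [17] | Least energy at constant order |
|---|---|---|---|
| large constant | $m^{\Omega(1)}$ | $O(\sqrt m)$ | $m^{\Theta(1/C^2)}$ |
| $\sqrt{\log m}$ | $2^{\Omega(\sqrt{\log m})}$ | $m^{1/2-o(1)}$ | $m^{\Theta(1/C^2)}$ |
| $\log m/\log\log m$ | none | $m^{1/2-o(1)}$ | $m^{\Theta(1/C^2)}$ |

## 5 Conclusion

A network of size $O(\sqrt m)$ must retrieve about $\log m$ bits from each weight. If it keeps $O(\log m)$ bits between symbols, it can do so through logarithmic delay or through polynomial energy, and no combination of less of both suffices. When both resources are very scarce, the size is governed by $E^2\tau$, the number of coincidences between spikes per symbol.

## 6 Limitations

The additive law is proved for formats of constant order. For plain acceptors, Theorem 3(c) has $\tau\log(2E\tau)$ in place of $\tau+\log E$, and we do not determine their exact trade-off at growing delays. The very sparse law needs a read-out of the state and is not claimed for plain acceptors. Between the two regimes of Corollary 3.1, the size is known only up to polylogarithmic factors. We treat binary alphabets and worst-case energy, and the constants are not optimized.

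## A Appendix

We write $[K]=\{0,\dots,K-1\}$. For a fixed bit string $z$, the expression

$$\operatorname{dist}(z,\lambda)=\sum_{j:\,z_j=0}\lambda_j+\sum_{j:\,z_j=1}(1-\lambda_j)$$

is affine in $\lambda$. It is the Hamming distance when $\lambda$ is Boolean.

### A.1 Proof of Theorem 1: Existence of Sparse Simulators

**Common setup.** Name the states by distinct strings of $d-1$ bits, and note that $2^d\le4m$. Define $\Phi:\{0,1\}^d\to\{0,1\}^d$ by

$$\Phi(q,a)=\big(\delta(q,a),\ \mathbb 1[\delta(q,a)\in F]\big),$$

with value zero on unused addresses. For a parameter $1\le b\le d$, pad the value and cut it into $P=\lceil d/b\rceil$ pieces $\Phi_1,\dots,\Phi_P\in[2^b]$.

We describe programs and apply Lemma 1. Between symbols the register holds the state and its acceptance bit, which is the designated bit. All other register bits and all auxiliary neurons are then zero.

Stage 1 copies the input symbol into the register. The middle stages write $\Phi(q,a)$ into a work field. Stage $\tau$ moves it into the state and acceptance fields and clears the rest. Unused stages leave the register unchanged.

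The layout depends only on $m,\tau,E$. There are at most $2^d\le m^2$ configurations between symbols, and $\pi$ reads the state field. This is a format of order 2. The $O(\tau m^{1/4})$ neurons of Lemma 1 are negligible in all three bounds.

To *enable* a neuron in certain stages *for the value $z$* of a register field $\lambda$, add $-B\operatorname{dist}(z,\lambda)$ to its potential in those stages and $-B$ in all others. Here $B=m^{O(1)}$ exceeds the rest of the potential. The neuron is then silent unless both the stage and the field are right. A neuron that fires in stage $t$ is read in stage $t+1$.

In each construction, part of the address is a row index $x\in X$. The *row neuron* $R_x$ has potential 1 and is enabled for the value $x$.

**Part (a).** Let $b=\lfloor(\tau-3)/2\rfloor\ge\tau/4$, so that $P\le6\log m/\tau$. Split the address as $(x,y)$, where $x$ has $\lceil(d+\log P)/2\rceil$ bits. The work field consists of bits $z_{l,j}$ for $l\le P$ and $j\le b$. Introduce neurons $D_{y,l}$, and do the following for $j=1,\dots,b$.

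- In stage $2j$, enable the row neurons.
- In stage $2j+1$, enable $D_{y,l}$ for the value $y$, with potential
$$\sum_x\Phi_l(x,y)R_x-\sum_{j'<j}2^{b-j'}z_{l,j'}-2^{b-j}+1.$$
- In stage $2j+2$, set $z_{l,j}\leftarrow\sum_yD_{y,l}$.

The weights from $R_x$ do not depend on the stage, as a program requires. By induction on $j$, the enabled neuron fires exactly when the $j$-th most significant bit of $\Phi_l(x,y)$ is 1. The work ends in stage $2b+2<\tau$.

The energy is at most $41+P\le E$. The number of auxiliary neurons is

$$|X|+P2^d/|X|=O(\sqrt{mP})=O\big(\sqrt{m\log m/\tau}\big).$$

**Grouping, for parts (b) and (c).** Suppose $b\le d/8$ and put $V=2^b$. Split the address as $(x,y,i)$ with $i\in[V^2]$. We may give $x$ any number of bits up to $3d/4$.

Fix $x,y,l$. Cut each level set of $i\mapsto\Phi_l(x,y,i)$ into groups of size $V$, with at most one smaller group. There are at most $V^2/V+V=2V$ groups. Hence every $i$ occupies its own *slot* $(\gamma,p)\in[2V]\times[V]$, where $\gamma$ is its group and $p$ is its position.

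Let $I(x,y,l,\gamma,p)$ be the occupant of the slot, or $-1$ if it is empty. Let $L(x,y,l,\gamma)$ be the common value of $\Phi_l$ on the group, or 0 if the group is empty.

A *round* retrieves any chosen set of pieces in five stages.

1. Row neurons fire.
2. Slot neurons, described below, locate the slot of $i$ for each chosen $l$. They are enabled for the value $y$.
3. The group number $\gamma_l$ is written into the register, and $R_x$ fires.
4. For each chosen $l$ and each $v\in[V]$, the neuron $\Lambda_{y,l,\gamma,v}$ is enabled for the value $y$ and for $\gamma_l=\gamma$. Its potential is $\sum_x\mathbb 1[L(x,y,l,\gamma)=v]R_x$. Exactly one fires per piece, and it has $v=\Phi_l(x,y,i)$.
5. Each bit of the piece is set to the sum of the $\Lambda_{y,l,\gamma,v}$ for which $v$ has that bit.

The register needs at most $d+1+P(2b+1)\le10d$ bits. There are $2P2^d/|X|$ neurons $\Lambda$, and equally many index tuples $(y,l,\gamma,p)$.

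**Part (b).** Take $b=\lfloor(\log E)/8\rfloor$, so that $1\le b\le d/8$. Use one round for all pieces. For $\epsilon\in\{0,1\}$, the slot neuron $G^\epsilon_{y,l,\gamma,p}$ has potential

$$\sum_xI(x,y,l,\gamma,p)R_x-i+1-\epsilon .$$

The integer $i$ is an affine function of the register. The difference $G^0-G^1$ is 1 at the slot of $i$ and 0 elsewhere. So every bit of $\gamma_l$ is a sum of such differences.

Empty slots never fire, so the energy is at most $41+2V^2P\le41+2dE^{1/4}\le E$. Give $x$ exactly $\lceil(d+\log P)/2\rceil$ bits. The number of auxiliary neurons is

$$|X|+6P2^d/|X|=O(\sqrt{mP})=O\big(\sqrt{m\log m/\log E}\big).$$

**Part (c).** Put

$$J=\Big\lfloor\frac{\tau-2}5\Big\rfloor\ge\frac\tau{12},\qquad k=\min\big\{\lfloor E/4\rfloor,\lfloor\sqrt d\rfloor\big\},\qquad \kappa=\Big\lceil\frac d{k^2J}\Big\rceil,\qquad b=k\kappa .$$

Since $25\le k\le\sqrt d$, we have $b\le d/25+\sqrt d\le d/8$. Since $kJb\ge d$, we have $P\le kJ$. So $J$ rounds of at most $k$ pieces each suffice.

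View $i$ as $2k$ digits of $\kappa$ bits. The first stage of a round now uses row neurons $R_{x,j,z}$ of potential 1, enabled when the row is $x$ and digit $j$ of $i$ is $z$. Exactly $2k$ of them fire.

The slot neuron $G_{y,l,\gamma,p}$ has bias $1-2k$. Its weight from $R_{x,j,z}$ is 1 if $I(x,y,l,\gamma,p)$ is nonnegative and has $j$-th digit $z$, and is 0 otherwise. When enabled, it fires exactly if all digits match. So one slot neuron fires per piece, and the bits of $\gamma_l$ are sums of slot neurons.

The energy is at most $41+2k\le E$. Give $x$ exactly $\lceil(d+\log(P/k))/2\rceil$ bits. The number of auxiliary neurons is

$$(2k2^\kappa+1)|X|+4P2^d/|X|=O\big(2^\kappa\sqrt{kPm}\big).$$

Finally, $kP\le d+k\le2d$ and $\kappa=O(1+\log m/(E^2\tau))$.

All coefficients in the three programs are integers of magnitude $m^{O(1)}$. ∎

### A.2 Proof of Lemma 1: Registers at Constant Energy

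Cut the register into at most 41 blocks of at most $\lceil d/4\rceil$ bits, with the designated bit in a block of its own. For each stage $t$, block $j$ and block value $z$, create a neuron $(t,j,z)$. We call the neurons with first index $t$ *layer $t$*. There are $O(\tau m^{1/4})$ new neurons.

We maintain this invariant: before stage $t$, the active new neurons are exactly those $(t,j,z)$ for which block $j$ holds $z$.

**Reading the register.** In layer $t$, represent each register bit by the sum of the neurons of its block whose value has that bit set. Represent the constant 1 by the sum $\chi_t$ of all neurons of the first block. These sums are correct before stage $t$ and vanish before every other stage.

Substitute them into $\varphi_t$ and add over $t$. The result is one linear map that equals $\varphi_t(\rho)$ for the current stage $t$. Adding $Ug$ gives the potentials of the auxiliary neurons.

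**Writing the register.** Make the same substitution in $\psi_t$, and let $\lambda$ be its $j$-th block. With stages taken cyclically, give the neuron $(t+1,j,z)$ the potential

$$1-\operatorname{dist}(z,\lambda)-B'(1-\chi_t).$$

Here the integer $B'$ bounds $|1-\operatorname{dist}(z,\lambda)|$ over all Boolean configurations and inputs. The neuron fires exactly when the current stage is $t$ and the new block value is $z$. This preserves the invariant.

The designated bit is shown by the layer-1 neuron for the value 1 of its block. If the program has polynomial size and coefficients, then $B'$ and all weights are polynomially bounded. ∎

### A.3 Proof of Theorem 2: The Number of Sparse Traces

We may assume that $T\ge1$, that a sparse trace exists, and that $E\le s$. Then $\nu\le w$. Put $M_0=\lceil w/\nu\rceil$, so that $\nu M_0\le2w$. Call run $r$ *present* in $t$ if $t_r>0$.

**Few runs.** Suppose at most $M_0$ runs are present. Expose their first steps, then their second steps, and so on. By Lemma 2, each exposure has at most $\binom{3w}w\le8^w$ outcomes, given the earlier ones. Lemma 3 then gives

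$$\log\Psi(t)\le3wT+w\log\big(6(E+3)\big).\tag{1}$$

**Many runs.** Suppose more than $M_0$ runs are present, and let

$$Z(t)=\sum_{r:\,t_r>0}2^{t_r}.$$

Since $\sum_r\beta_r\le w$, some present run has $\beta_r\le w2^{t_r}/Z(t)$. Put $t'=t-\mathbf 1_r$. Then $0<Z(t')\le Z(t)-2^{t_r-1}$, so

$$\ln\frac{Z(t)}{Z(t')}\ge\frac{2^{t_r-1}}{Z(t)}\ge\frac{\beta_r}{2w}.$$

Lemma 3 now yields

$$\frac{\Psi(t)}{\Psi(t')}\le\left(\frac{Z(t)}{Z(t')}\right)^{12w}.\tag{2}$$

**Telescoping.** If $M>M_0$, start at $(T,\dots,T)$, where $Z=M2^T$. Repeat this move until exactly $M_0$ runs are present. At that point $Z\ge w/\nu$ and (1) applies. Multiplying the inequalities (2) gives

$$\log\Psi(T,\dots,T)\le3wT+w\log\big(6(E+3)\big)+12w\big(T+\log\nu+\log(1+M/w)\big).$$

If $M\le M_0$, the same bound follows from (1) alone. To finish, use $|\mathcal T|\le\Psi$, $\nu\le(2E)^2$ and $6(E+3)\le(2E)^5$. ∎

### A.4 Proof of Lemma 2: Outcomes of a Single Step

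We apply Chow's argument [5] to all neurons at once. Let $z^r=(h^r,u^r,1)$ be the input vector of run $r$, and let $g^r=H(Wz^r)$. For a sparse trace, the matrix

$$\Gamma=\sum_rg^r(z^r)^{\top}$$

has $w$ nonnegative integer entries with sum at most $\nu M$. There are $\binom{w+\nu M}w$ such matrices, so it suffices to show that $\Gamma$ determines the trace.

Suppose that $\tilde W$ gives outputs $\tilde g^r$ with the same $\Gamma$. Writing $W_i$ for row $i$ of $W$, we get

$$\sum_{r,i}(g^r_i-\tilde g^r_i)\,(W_i\cdot z^r)=0.$$

Every term is nonnegative, and a term with $g_i^r=1$ and $\tilde g^r_i=0$ is positive. Hence $g\le\tilde g$ coordinatewise. Exchanging the two matrices gives equality. ∎

### A.5 Proof of Lemma 3: Removing One Step

Truncating a sparse trace gives a sparse trace, so every $\mathcal T(t)$ is nonempty.

**Polyhedra.** A *test* is a triple $\alpha=(r,j,i)$ consisting of a run, a step and a neuron. Fix numbers $\eta_\alpha\in(0,1)$, one for each test, that are linearly independent over $\mathbb Q$.

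A trace $\xi\in\mathcal T(t)$ assigns a vector and a sign to each test with $j\le t_r$. The vector $z_\alpha=(h,u,1)$ is the input to that step, and it has at most $E+2$ ones. The sign $\sigma_\alpha$ is $+1$ if the neuron fires and $-1$ otherwise. Define

$$K_i(\xi)=\big\{\theta\in\mathbb R^{s+2}:\ \sigma_\alpha(\theta\cdot z_\alpha-\eta_\alpha)\ge0\text{ for all these tests }\alpha\text{ of neuron }i\big\}.$$

If $W$ produces $\xi$, then a large positive multiple of $W_i$ lies in $K_i(\xi)$. So this polyhedron is nonempty.

The *tight set* of a point of $K_i(\xi)$ is the set of tests at which equality holds. Let $\mathcal F_i(\xi)$ be the family of all tight sets, and put

$$f_i(\xi)=|\mathcal F_i(\xi)|,\qquad f(\xi)=\prod_{i=1}^sf_i(\xi),\qquad\Psi(t)=\sum_{\xi\in\mathcal T(t)}f(\xi).$$

**Structure of tight sets.** The vectors $z_\alpha$ indexed by a tight set are linearly independent. Indeed, a dependence among integer vectors can be chosen rational, and it would give a rational dependence among the $\eta_\alpha$. So a tight set has at most $s+2$ members.

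The family $\mathcal F_i(\xi)$ is also closed under taking subsets. By independence, a point can be moved slightly so that any chosen equalities persist and the others become strict in the feasible direction.

**Number of tight sets.** For $I\in\mathcal F_i(\xi)$, let $v_I=\sum_{\alpha\in I}\sigma_\alpha z_\alpha$. The minimizers of $\theta\cdot v_I$ over $K_i(\xi)$ are exactly the points whose tight set contains $I$. If $v_I=v_{I'}$, a point with tight set $I'$ is such a minimizer, so $I\subseteq I'$. By symmetry, $I=I'$.

Each $v_I$ is an integer vector of $\ell_1$-norm at most $(s+2)(E+2)$. Therefore

$$1\le f_i(\xi)\le2^{s+2}\binom{(s+2)(E+3)}{s+2}\le\big(6(E+3)\big)^{s+2}.$$

Multiplying over $i$ proves the two bounds on $\Psi$.

**Splitting one polyhedron.** Fix a run $r$ with $t_r>0$. Let $\xi\in\mathcal T(t)$, and let $\xi'\in\mathcal T(t-\mathbf 1_r)$ be its truncation. Fix a neuron $i$ and let $\alpha=(r,t_r,i)$. The vector $z_\alpha$ is determined by $\xi'$.

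Add the constraint $\alpha$ to $K_i(\xi')$ with either sign. Let $f_i^+$ and $f_i^-$ count the tight sets of the two resulting polyhedra, one of which may be empty. These counts depend only on $\xi'$.

The tight sets that contain $\alpha$ are the same for both signs. Let $n_i$ be their number. The remaining tight sets form families $\mathcal I^+,\mathcal I^-\subseteq\mathcal F_i(\xi')$.

Suppose $I$ belongs to both families. It is then the tight set of two points on opposite sides of the new hyperplane. The segment between them crosses the hyperplane at a point with tight set $I\cup\{\alpha\}$. Hence $|\mathcal I^+\cap\mathcal I^-|\le n_i$, and

$$f_i^++f_i^-=|\mathcal I^+|+|\mathcal I^-|+2n_i\le f_i(\xi')+3n_i .$$

Let $\sigma_i$ be the sign chosen by $\xi$, so that $f_i(\xi)=f_i^{\sigma_i}$. Closure under subsets gives $n_i\le|\mathcal I^{\sigma_i}|$, and so $f_i(\xi)\le2f_i(\xi')$. It follows that

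$$f_i^++f_i^-\le f_i(\xi')\left(1+\frac{6n_i}{f_i(\xi)}\right)\le f_i(\xi')\,e^{6n_i/f_i(\xi)}.$$

Equivalently,

$$f_i(\xi)\,e^{-6n_i/f_i(\xi)}\le f_i(\xi')\,\frac{f_i^{\sigma_i}}{f_i^++f_i^-}.\tag{3}$$

**Summing over traces.** Put $\beta_r(\xi)=\sum_in_i/f_i(\xi)$, and multiply (3) over $i$. Different extensions of $\xi'$ have different sign vectors. The products $\prod_if_i^{\sigma_i}/(f_i^++f_i^-)$ sum to 1 over all sign vectors. Consequently,

$$\sum_{\xi\in\mathcal T(t)}f(\xi)\,e^{-6\beta_r(\xi)}\le\Psi(t-\mathbf 1_r).\tag{4}$$

The ratio $n_i/f_i(\xi)$ is the probability that a uniformly random member of $\mathcal F_i(\xi)$ contains $(r,t_r,i)$. Its sum over $r$ is at most $s+2$, because no tight set is larger than that. Thus $\sum_r\beta_r(\xi)\le w$ for every $\xi$.

Let $\beta_r$ be the mean of $\beta_r(\xi)$ under the distribution $f(\xi)/\Psi(t)$. Then $\sum_r\beta_r\le w$. Jensen's inequality turns (4) into $\Psi(t)e^{-6\beta_r}\le\Psi(t-\mathbf 1_r)$. ∎

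### A.6 Proof of Theorem 3: Hardness of Sparse Simulation

We use $w\le3s^2$ and $\binom{w+k}k\le\big(3(1+w/k)\big)^k$.

**The automata for (a) and (b).** Let $\ell=\lfloor\log m\rfloor$ and $M=2^\ell\in(m/2,m]$. The states are the binary words of length less than $\ell$, and the empty word is initial. Call the words of length $\ell-1$ *leaves*. From any other state, a transition appends the symbol read. Each of the $M$ transitions from a leaf goes to an arbitrary leaf. Fix any accepting set.

This gives $(M/2)^M\ge m^{3M/4}$ automata. In a fixed format, the configurations $N(\omega)$ with $|\omega|\in\{\ell-1,\ell\}$ determine the automaton, because $\pi$ shows which leaf each word of length $\ell$ reaches.

**Part (a).** Let $D=\lceil\log(4A)\rceil$, so that $2\le D\le\ell$. There are at most $M/(4A)$ words of length $\ell-D$. Their configurations can therefore be chosen in at most $m^{M/4}$ ways.

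For each choice, the continuations by $D$ symbols form $M$ runs of $\tau D$ steps. Their trace is $E$-sparse and determines the automaton. Theorem 2 gives

$$\tfrac12M\log m\le30w\big(\tau D+\log(2E)\big)+30w\log(1+M/w).$$

The last term is at most $60M\le\frac14M\log m$. Since $D\le3\log(2A)$, part (a) follows.

**Part (b).** The claim is trivial if $s>m$. Otherwise there are at most $2^m$ start configurations.

Expose the computation on all words, one step at a time. While symbol number $\ell-j$ is being read, there are $M2^{-j}$ runs. Put $k_j=\nu M2^{-j}\ge m2^{-j}$. By Lemma 2, the logarithm of the number of outcomes of each of these $\tau$ steps is at most

$$k_j\log\big(3(1+w/k_j)\big)\le\nu M2^{-j}\Big(j+\log\big(3(1+w/m)\big)\Big).$$

Summing over the steps and over $j\ge0$ gives

$$\tfrac34M\log m\le m+2\tau\nu M\log\big(6(1+w/m)\big).$$

Now $m\le\frac14M\log m$ and $\nu\le3E^2$. Hence $6(1+w/m)\ge m^{1/(12E^2\tau)}$, which implies (b).

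**Part (c).** Here we use finite languages, with the standard bound on their number of states (see [4]). Let $\ell_1=\lfloor\log m\rfloor-1$ and $\ell_2=\lfloor\log\log m\rfloor-1$. Put $\ell=\ell_1+\ell_2$ and $M=2^\ell\ge(m\log m)/16$.

Consider any subset of $\{0,1\}^\ell$. Prefixes shorter than $\ell_1$ give fewer than $2^{\ell_1}$ residual languages. Every other residual is a subset of $\{0,1\}^j$ for some $j\le\ell_2$. So there are at most

$$2^{\ell_1}+\sum_{j=0}^{\ell_2}2^{2^j}\le m/2+2\sqrt m\le m$$

residuals. All $2^M$ such languages therefore have automata with at most $m$ states.

We may assume $E\le s$. Put $\ell_0=\min\{\ell,\lfloor\log(w/\nu)\rfloor\}\ge0$. Expose the start configuration and the first $\ell_0$ symbols as in part (b).

At symbol number $\ell_0-j$, the number of runs times $\nu$ is some $k\le w2^{-j}$. The function $k\log(6w/k)$ increases on $(0,w]$. By Lemma 2, each step at this symbol therefore contributes at most $w2^{-j}(j+3)$ to the logarithm of the count. The total so far is at most $s+8w\tau$.

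Apply Theorem 2 to the remaining $\tau(\ell-\ell_0)$ steps of all $M$ words. The resulting trace determines the language. With $\lambda=M/w$, we obtain

$$M\le s+8w\tau+30w\big(\tau(\ell-\ell_0)+\log(2E)+\log(1+\lambda)\big).$$

Also $\ell-\ell_0\le1+2\log(2E)+\log(1+\lambda)$. Thus, for an absolute constant $C_1\ge1$,

$$\lambda\le C_1\tau\big(\log(2E)+\log(1+\lambda)\big).$$

For $K\ge1$ we have $\log(1+\lambda)\le\log K+2\lambda/K$. Taking $K=4C_1\tau$ gives $\lambda\le2C_1\tau\log(8C_1E\tau)$, which proves (c). ∎

### A.7 Proof of Corollary 3.1: The Size–Delay–Energy Trade-off

**First regime.** The lower bound is Theorem 3(a) with $A=2$. The hypothesis implies $E\ge50\log m/\tau$, so Theorem 1(a) applies.

If $E\ge(\log m)^{3/2}$, Theorem 1(b) applies too, and the smaller of the two bounds has the required order. Otherwise the hypothesis forces $\tau\ge(\log m)^{1/4}\ge\log E$, and Theorem 1(a) suffices.

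**Second regime.** Put $Y=m^{1/(E^2\tau)}$, so that $Y\ge\log m$. Theorem 1(c) gives size at most $\sqrt m\,Y^{O(1)}$. In any format, Theorem 3(b) gives

$$s^2\ge\frac m{18}\big(Y^{1/12}-6\big)\ge m\,Y^{1/24}$$

for large $m$.

**Remaining cases.** Here $Y<\log m$, so Theorem 1(c) gives size $\sqrt m(\log m)^{O(1)}$. Since $\tau+\log E\le2\log m$, Theorem 3(a) gives the lower bound $\Omega(\sqrt m)$. ∎

### A.8 Proof of Corollary 3.2: The Boundary at Optimal Size

If $S(m,\tau,E)\le C\sqrt m$, then Theorem 3(a) gives

$$2\tau+\log(2E)\ge\frac c{C^2}\log m .$$

This proves statement 1. When $\tau=o(\log m)$, it also gives $E\ge m^{c/C^2-o(1)}$, the lower bound in statement 3.

For statement 2, apply Theorem 1(b) with $\tau=8$ and $E=\lfloor m^\varepsilon\rfloor$. Then apply Theorem 1(a) with $\tau=\lfloor\varepsilon\log m\rfloor$ and $E=\lceil100/\varepsilon\rceil$.

Finally, let $C_2$ be the constant in Theorem 1(b). For $C\ge C_2$, the energy $E=\lceil m^{C_2^2/C^2}\rceil$ gives size at most $C\sqrt m$ at every delay $8\le\tau\le\log m$. This is the upper bound in statement 3. ∎
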